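\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Lower bounds for the number of constraints in Galerkin spaces of polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The support vectors of polytopes with prescribed facet normals in $\R^d$,
$d\ge3$, form a polyhedral cone. We prove that for every choice of normals
with small covering radius $\delta$, this cone has at least
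$c\,\delta^{-2(d-1)}$ facets, and that it has at least $c\,\delta^{-(d-1)^2}$
facets if the normals are in general position. One nested Galerkin sequence
attains the second bound up to a constant factor. This determines the least
possible order of the number of constraints for arbitrary normals in $\R^3$,
and for normals in general position in every dimension $d\ge3$.
Modulo translations, the cone has at least $\exp(c\,\delta^{-(d-1)})$ extremal
rays, and the exponent has the optimal order when $d=3$.
\end{abstract}

{\small\noindent{\bf Keywords:} Galerkin approximation, polytopes,
redundant constraints, empty simplices.}

\section{Introduction}

The cost of a discretized optimization problem depends on the number of its
constraints as well as on the number of its unknowns. In the Galerkin method
of Rieger \cite{R21}, convex bodies in $\R^d$ are replaced by polytopes whose
facet normals are among the $N$ rows of a matrix $A$. The approximation error
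is of the order of the covering radius $\delta$ of the rows in the sphere, so
order $\delta^{-(d-1)}$ unknowns suffice. They range over a cone $\mc C_A$,
which is described in \cite{R21} by $O(N^{d+1})$ linear inequalities. That
paper eliminates many of them, and it asks how much redundancy remains and how
this depends on the matrix $A$.

\medskip

Our purpose is to find out how far elimination and the design of $A$ can
reduce the system. Adding rows is not obviously harmful, because a projection
of a cone can have many more facets than the cone itself. Our lower bounds
therefore assume nothing about the number or the separation of the rows.
Throughout, $d\ge3$ is fixed and $\delta$ is sufficiently small.

In Section \ref{facetsec}, we show that $\mc C_A$ always has at least
$c\,\delta^{-2(d-1)}$ facets. If any $d$ rows are linearly independent, or more
generally if only few facets are degenerate, the bound improves to
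$c\,\delta^{-(d-1)^2}$. In Section \ref{raysec}, we show that a description by
generators is exponentially large in $\delta^{-(d-1)}$.

In Section \ref{galsec}, we construct a nested Galerkin sequence with
$O(\delta^{-(d-1)^2})$ facets. Thus the optimal number of constraints in $\R^3$
has order $\delta^{-4}$. For rows in general position, it has order
$\delta^{-9}$ in $\R^4$ and $\delta^{-16}$ in $\R^5$. For $d\ge4$ and matrices
with many exact linear dependencies, we do not determine the optimal exponent.

\medskip

The cone $\mc C_A$ was studied by McMullen \cite{McM} and by Fillastre and
Izmestiev \cite{FI}. Its affine counterpart is the cone of restrictions of convex
functions to a finite set, whose irredundant inequalities were characterized by
Carlier, Lachand-Robert and Maury \cite{CLM}. The closest earlier count is due to
Mirebeau \cite{M}, who showed that there are order $N^2$ of them for a planar grid
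with $N$ points. His proof uses the arithmetic of the grid. B\'ar\'any and
F\"uredi \cite{BF} counted empty simplices, and our upper bound adapts their
argument for random points. Their lower bound does not apply here, because a facet
requires a simplex containing exactly one further point, and a set in convex
position has none.

\section{The facets of $\mc C_A$}\label{facetsec}

After fixing notation in Section \ref{prelim}, we identify the relevant facets in
Section \ref{elemsec}. Section \ref{thinsec} extracts a facet from any thin
simplicial cone that contains an additional row, and Section \ref{slabsec} supplies
the rows for such cones near most hyperplanes. The facets are counted in Section
\ref{countsec}.

\subsection{Setting and preliminaries}\label{prelim}

Let $d\ge3$ and $n:=d-1$. The letters $c$ and $C$ denote positive constants that
depend only on $d$ and may change from line to line. The same applies to the
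constants in the $O$-notation and to the meaning of ``sufficiently small''.

The matrix $A\in\R^{N\times d}$ has distinct rows $a_1,\ldots,a_N\in S^{d-1}$ that
positively span $\R^d$. It is in \emph{general position} if any $d$ rows are
linearly independent. We write $\mc K_c(\R^d)$ for the nonempty compact convex sets,
$\sigma_K$ for the support function of $K$, and
\begin{align*}
&Q_{A,b}:=\{x\in\R^d:Ax\le b\},\qquad
\delta_A:=\max_{u\in S^{d-1}}\min_i\|u-a_i\|_2,\\
&\mc C_A:=\{(\sigma_K(a_1),\ldots,\sigma_K(a_N)):K\in\mc K_c(\R^d)\}.
\end{align*}
Every $b\in\mc C_A$ is the support vector of the polytope $Q_{A,b}$.

We need the following results from Sections 2.4--2.7 of \cite{R21}.

\begin{theorem}[Rieger]\label{rieger}
The set $\mc C_A$ is a convex cone with nonempty interior. It is the solution set of
the inequalities
\begin{equation}\label{one}
0\le p^Tb,
\end{equation}
where $p$ runs through the vertices of $\{p\ge0:A^Tp=0,\ \sum_ip_i=1\}$, and
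\begin{equation}\label{two}
b_k\le\sum_{a_i\in S}p_ib_i,
\end{equation}
where $S$ is a linearly independent set of rows other than $a_k$ and
$a_k=\sum_{a_i\in S}p_ia_i$ with all $p_i>0$. An inequality \eqref{two} is redundant
if $a_k$ has another such representation by a set $S'$ with
$\cone(S')\subsetneq\cone(S)$.
\end{theorem}

We call the elements of $S$ the \emph{generators} of \eqref{two}. There are between
$2$ and $d$ of them. No two inequalities in Theorem \ref{rieger} are positive
multiples of each other, so the irredundant ones correspond bijectively to the
facets. The number $F(A)$ of facets is the least size of any description of
$\mc C_A$ by linear inequalities in the variables $b$.

Equality has a simple geometric meaning.

\begin{lemma}\label{equality}
Let $b$ be the support vector of $K\in\mc K_c(\R^d)$. An inequality \eqref{one} or
\eqref{two} is an equality at $b$ if and only if all rows occurring in it are outer
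normals of $K$ at a common point. For \eqref{one}, they are then outer normals at
every point of $K$.
\end{lemma}

\begin{proof}
The slack equals $\sum_ip_i(b_i-a_i^Tx)$, where $x\in K$ is arbitrary for
\eqref{one} and is any maximizer of $a_k^Tx$ over $K$ for \eqref{two}. All terms are
nonnegative.
\end{proof}

\subsection{Elementary inequalities}\label{elemsec}

\begin{definition}
An inequality \eqref{two} is called elementary if the only rows in $\cone(S)$ are
$a_k$ and the elements of $S$. We denote by $F_m(A)$ the number of elementary
inequalities with $m$ generators, and we call those with $m<d$ degenerate.
\end{definition}

The next lemma refines Carath\'eodory's theorem.

\begin{lemma}\label{sub}
Let $Y$ be a set of rows and $z\in\cone(Y)\setminus\{0\}$. Then $z$ is a combination
with positive coefficients of a linearly independent set $S\subset Y$ with
$Y\cap\cone(S)=S$.
\end{lemma}

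\begin{proof}
Among the representations of $z$ with positive coefficients by linearly independent
sets $S\subset Y$, choose one with $\cone(S)$ minimal. Suppose that
$y\in Y\cap\cone(S)$ is not in $S$, and let $t>0$ be maximal with $z-ty\in\cone(S)$.
Then some $v\in S$ occurs in $y$, but not in $z-ty$. The set
$(S\setminus\{v\})\cup\{y\}$ is linearly independent, and its cone contains $z$, lies
in $\cone(S)$ and does not contain $v$. This contradicts minimality.
\end{proof}

The following description is the spherical version of the one in \cite{CLM}, see
also \cite{FI}. We prove it for completeness.

\begin{proposition}\label{facets}
An inequality \eqref{two} defines a facet of $\mc C_A$ if and only if it is
elementary. If $A$ is in general position and $N\ge d+2$, then $F(A)=F_d(A)$.
\end{proposition}

\begin{proof}
If \eqref{two} is not elementary, apply Lemma \ref{sub} to $z=a_k$ and the set of all
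other rows in $\cone(S)$. This gives a representation with a strictly smaller cone,
so the inequality is redundant by Theorem \ref{rieger}.

Let \eqref{two} be elementary. The polar cone of $\cone(S)$ has nonempty interior.
For every row $a\notin\cone(S)$, choose a closed ball in this polar cone whose center
$x$ satisfies $a^Tx>0$. Let $K$ be the convex hull of these balls and the origin.
Every point of $K\setminus\{0\}$ lies in a ball contained in $K$, so it has at most
one outer unit normal. The rows that are outer normals at the origin are precisely
those in $S\cup\{a_k\}$, and up to scaling, they satisfy only one linear relation. By
Lemma \ref{equality}, the given inequality is the only one that is an equality at the
support vector of $K$. Hence it defines a facet.

In general position, no inequality is degenerate, and the rows occurring in
\eqref{one} span $\R^d$. By Lemma \ref{equality}, equality in \eqref{one} holds only
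for singletons. The corresponding face has dimension $d<N-1$.
\end{proof}

\subsection{Facets in thin cones}\label{thinsec}

A thin cone may contain tiny clusters of rows, and an elementary inequality inside a
cluster need not say anything about the orientation of the cone. The following lemma
finds one that does.

\begin{lemma}\label{thin}
Let $(q,h)\in\R^n\times\R$ be linear coordinates on $\R^d$, and let $v_0,\ldots,v_n$
be positive multiples of rows such that
\[v_i=(e_i,0),\qquad 0<h(v_0)\le\tau q_i(v_0)\qquad(i=1,\ldots,n)\]
for some $\tau>0$. Assume that $\Delta:=\cone(v_0,\ldots,v_n)$ contains a row with
$h>0$ that is not a multiple of $v_0$. Then there is an elementary inequality, with
$m$ generators, say, of which $\max\{2,m-1\}$ lie in a hyperplane $\{h=t^Tq\}$ with
$t\in[0,\tau]^n$.
\end{lemma}

\begin{proof}
Let $B:=\cone(v_1,\ldots,v_n)$. If $B$ contains a row other than the multiples of
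$v_1,\ldots,v_n$, apply Lemma \ref{sub} to this row and the remaining rows in $B$. We
obtain an elementary inequality with all generators in $\{h=0\}$. So assume that there
is no such row.

Call a row $v\in\Delta$ \emph{admissible} if $h(v)>0$ and
$\Delta_v:=\cone(B\cup\{v\})$ contains a second row with $h>0$. Admissible rows exist
by assumption. Choose one with $\Delta_v$ minimal. As $v\in\Delta$, we have
\begin{equation}\label{flat}
0<h(v)\le\tau q_i(v)\qquad(i=1,\ldots,n).
\end{equation}
The rows in $\Delta_v$ other than $v$ generate a pointed cone, and one of its extremal
rays is spanned by a row $a$ with $h(a)>0$. Let $Y$ be the set of rows in $\Delta_v$
other than $v$ and $a$. Then
\[B\subset\cone(Y),\qquad a\notin\cone(Y),\qquad a\in\cone(Y\cup\{v\}).\]
Let $s>0$ be minimal with $z:=a-sv\in\cone(Y)$, and note that $z\ne0$. Since $\cone(Y)$
is polyhedral and does not contain $z+\varepsilon v$ for small $\varepsilon>0$, there is
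a linear form $\lambda$ with
\[\lambda\ge0\ \text{on }Y,\qquad\lambda(z)=0,\qquad\lambda(v)<0.\]
Let $S\subset Y$ represent $z$ as in Lemma \ref{sub}. Then $\lambda$ vanishes on $S$, so
$S\cup\{v\}$ is linearly independent, and it represents $a$ with positive coefficients.
A row in $\cone(S\cup\{v\})$ other than $a$ and $v$ belongs to $Y$. It satisfies
$\lambda\ge0$, so it lies in $\cone(S)$ and hence in $S$. We have thus found an
elementary inequality with $m=\#S+1$ generators.

\emph{Case 1:} Let $\#S\ge2$. Write $\lambda=\sum_i\lambda_iq_i-\kappa h$, so that
$\lambda_i=\lambda(v_i)\ge0$. From $\lambda(v)<0$ and \eqref{flat}, we get $\kappa>0$ and
$\lambda_i\le\tau\kappa$. The hyperplane $\ker\lambda$ contains $S$ and has the required
form.

\emph{Case 2:} Let $S=\{u\}$. Write $a=\beta+\rho v$ with $\beta\in B$. Since
$h(z)\ge0$, we have $\rho\ge s$, and
\[z=\frac{s}{\rho}\,\beta+\Big(1-\frac{s}{\rho}\Big)a\in\Delta_a\subsetneq\Delta_v.\]
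By minimality, the row $a$ is not admissible. Therefore $h(u)=0$, and $u$ is a multiple
of some $v_i$ with $i\ge1$. As $n\ge2$, there is an index $j\ne i$ in $\{1,\ldots,n\}$.
Both $u$ and $v$ lie in the hyperplane $\{h=t_jq_j\}$ with $t_j:=h(v)/q_j(v)\in(0,\tau]$.
\end{proof}

\subsection{Rows near a random hyperplane}\label{slabsec}

We write points of $\R^d$ as $(x,y)\in\R^n\times\R$. For $\xi\in\R^n$, let
\[g_\xi(x,y):=y-\xi^Tx,\qquad H_\xi:=\ker g_\xi.\]
Put $r:=1/(20n)$. For $z\in\{0,1\}^n$ and an index $i$ with $z_i=1$, we call
\[W:=\{x\in\R^n:x_i=1,\ \|x-z\|_\infty\le r\}\]
a \emph{window} with center $z$. A \emph{site over} $W$ is a positive multiple $(x,y)$
of a row with $x\in W$.

Most hyperplanes pass much closer to some sites than the covering radius guarantees.
The proof is a second moment estimate for strips, a method familiar from Roth's work
on Heilbronn's problem \cite{Roth}.

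\begin{lemma}\label{slab}
There is a constant $L$ with the following property. If $\delta_A$ is sufficiently small
and $w:=L\delta_A^n$, then there is a set $\Omega\subset[0,1]^n$ of measure at least
$1/2$ such that for every $\xi\in\Omega$, every window $W$ and every
$\nu\in\{1,\ldots,13n\}$, some site over $W$ satisfies
\begin{equation}\label{level}
\nu w\le g_\xi\le(\nu+1)w.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\nu$ and a window $W$ with center $z$ and index $i$, and let $\xi$ be uniformly
distributed in $[0,1]^n$. Put $\eta:=C_1\delta_A$, and consider the grid points
\[(z+\eta j,\eta l),\qquad j\in\Z^n,\ j_i=0,\ \|\eta j\|_\infty\le r/2,\qquad
l\in\Z,\ |\eta l|\le2n+2.\]
If the constant $C_1$ is large and $\delta_A$ is small, we can select for each of them a
site over $W$ within distance $\eta/(10n)$ in the maximum norm. The values of $g_\xi$ at
a grid point and at its site differ by at most $\eta/10$. Since $n\ge2$, we may assume
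that $(13n+1)w\le\eta/2$, and the constants below are then independent of $L$.

Let $X_j$ be the number of selected sites with index $j$ that satisfy \eqref{level}.
Then $X_j\in\{0,1\}$. If all coordinates of $\xi$ except $\xi_i$ are fixed, each of these
sites satisfies \eqref{level} for $\xi_i$ in an interval of length $w$. The intervals lie
within distance $\eta$ of consecutive terms of a progression with difference $\eta$,
which extends beyond both ends of $[0,1]$. Hence
\begin{equation}\label{first}
\E X_j=\frac w\eta\,(1+O(\eta)).
\end{equation}

Now let $j\ne j'$, and choose $k$ with $s:=\|j-j'\|_\infty=|j_k-j'_k|$. Fix all
coordinates of $\xi$ except $\xi_i$ and $\xi_k$. The sites with indices $(j,l)$ and
$(j',l')$ both satisfy \eqref{level} on a parallelogram in the $(\xi_i,\xi_k)$-plane of
area at most $w^2/((s-\frac15)\eta)$. It can meet $[0,1]^2$ only if $(\eta l,\eta l')$ is
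within distance $\eta$, in the maximum norm, of the image of $[0,1]^2$ under
\[(\xi_i,\xi_k)\mapsto\big(\xi^T(z+\eta j),\ \xi^T(z+\eta j')\big).\]
This image is a parallelogram with area $s\eta$ and perimeter at most $C$, so there are
at most $(s+C)/\eta$ such pairs $(l,l')$. Consequently,
\begin{equation}\label{second}
\E X_jX_{j'}\le\frac{w^2}{\eta^2}\Big(1+\frac{C}{\|j-j'\|_\infty}\Big).
\end{equation}

The indices $j$ fill a cube in $\Z^{n-1}$ with side of order $1/\eta$. Thus the average
of $1/\|j-j'\|_\infty$ over all pairs $j\neq j'$ is $O(\eta\log(1/\eta))$, and
$X:=\sum_jX_j$ satisfies $\E X\ge cw\eta^{-n}\ge cL$. By \eqref{first}, \eqref{second} and
Chebyshev's inequality,
\[\mathbb P(X=0)\le\frac{\E X^2-(\E X)^2}{(\E X)^2}\le\frac CL+C\eta\log\frac1\eta.\]
The number of pairs $(W,\nu)$ depends only on $d$. It remains to choose first $L$ large
and then $\delta_A$ small.
\end{proof}

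\subsection{The number of facets}\label{countsec}

We can now prove the main estimate, which holds without any assumption on the linear
dependencies among the rows.

\begin{theorem}\label{main}
There is a constant $c_0>0$ such that every matrix $A$ with sufficiently small
$\delta_A$ satisfies
\[\sum_{m=2}^dF_m(A)\,\delta_A^{(d-1)\max\{2,m-1\}}\ge2c_0.\]
\end{theorem}

\begin{proof}
Let $w$ and $\Omega$ be as in Lemma \ref{slab}, and fix $\xi\in\Omega$. For
$i=1,\ldots,n$, choose a site $v_i$ over the window with center $e_i$ that satisfies
\eqref{level} with $\nu=1$. Over one window with center $(1,\ldots,1)$, choose sites $u$
and $v_0$ that satisfy \eqref{level} with $\nu=4n$ and $\nu=13n$, respectively. They are
not multiples of each other.

Let $M$ be the matrix whose columns are the $x$-components of $v_1,\ldots,v_n$. The
absolute row and column sums of $M-I$ are at most $1/20$. In the coordinates
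\[q:=M^{-1}x,\qquad h:=g_\xi-\sum_{i=1}^ng_\xi(v_i)\,q_i,\]
we have $v_i=(e_i,0)$. All entries of $q(u)$ and $q(v_0)$ lie in
$[\frac9{10},\frac{11}{10}]$. Hence $0\le g_\xi-h\le3nw$ at both points, and
\[nw\le h(u)\le5nw,\qquad10nw\le h(v_0)\le14nw.\]
The vector $u-\frac{h(u)}{h(v_0)}v_0$ has $h=0$ and $q>0$, so
$u\in\cone(v_0,\ldots,v_n)$. Lemma \ref{thin} applies with $\tau=16nw$. The hyperplane
that it provides is $H_{\xi'}$ with
\[\xi'=\xi+M^{-T}\big(t+(g_\xi(v_i))_{i=1}^n\big),\qquad\|\xi'-\xi\|_\infty\le20nw.\]

For a set $T$ of rows, let $\Xi_T:=\{\xi':T\subset H_{\xi'}\}$. We have shown that
$\Omega$ is covered by the $20nw$-neighborhoods of the sets $\Xi_T$, where $T$ consists
of $\max\{2,m-1\}$ of the $m$ generators of an elementary inequality. The projection
$(x,y)\mapsto x$ is injective on each $H_{\xi'}$. So if $\Xi_T\ne\emptyset$, the
$x$-components of the elements of $T$ are linearly independent, and $\Xi_T$ is an affine
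subspace of codimension $\#T$. Its neighborhood meets $[0,1]^n$ in a set of measure at
most $Cw^{\#T}$. Each inequality contributes at most $d$ sets $T$, and therefore
\[\frac12\le C\sum_{m=2}^dF_m(A)\,w^{\max\{2,m-1\}}.\]
Since $w=L\delta_A^{d-1}$, the claim follows.
\end{proof}

The two bounds stated in the introduction are special cases.

\begin{corollary}\label{lower}
Let $\delta_A$ be sufficiently small.
\begin{itemize}
\item[a)] We have $F(A)\ge c_0\delta_A^{-2(d-1)}$.
\item[b)] If there are at most $c_0\delta_A^{-2(d-1)}$ degenerate elementary
inequalities, and in particular if $A$ is in general position, then
$F(A)\ge c_0\delta_A^{-(d-1)^2}$.
\end{itemize}
\end{corollary}

\begin{proof}
By Proposition \ref{facets}, we have $F(A)\ge\sum_mF_m(A)$. Every weight in Theorem
\ref{main} is at most $\delta_A^{2(d-1)}$, and the weight of $F_d(A)$ is
$\delta_A^{(d-1)^2}$.
\end{proof}

\begin{remark}\label{grid}
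The most obvious degenerate design does not beat the bound in b). Let the rows be the
normalized vectors $v\in\Z^d$ with $\|v\|_\infty=H$, so that $\delta_A$ has order $1/H$.
If $f_1,\ldots,f_n$ is a basis of $\Z^n$ and $z\in\Z^n$, then the simplex
$z+\conv(f_1,\ldots,f_n,-\sum_if_i)$ contains no lattice points except $z$ and its
vertices. It gives an elementary inequality whenever it fits into a facet of the cube.
The number of matrices in $\mathrm{SL}_n(\Z)$ of norm at most $T$ has order $T^{n^2-n}$,
see \cite{DRS}, so $F(A)\ge cH^nH^{n^2-n}=cH^{(d-1)^2}$ for large $H$.
\end{remark}

\section{The extremal rays of $\mc C_A$}\label{raysec}

The paper \cite{R21} also asks whether the extremal rays of $\mc C_A$ are useful in
computations. If $b$ and $-b$ belong to $\mc C_A$, then
$Q_{A,b}+Q_{A,-b}\subset Q_{A,0}=\{0\}$. So the lineality space of $\mc C_A$ is $A\R^d$,
which corresponds to translations. We denote by $R(A)$ the number of extremal rays of
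the pointed cone $\mc C_A/A\R^d$.

The lower bound uses chains of triangles, as in Shephard's proof \cite{S} that
polytopes with triangular two-dimensional faces are indecomposable.

\begin{theorem}\label{rays}
If $\delta_A$ is sufficiently small, then $R(A)\ge\exp(c\,\delta_A^{-(d-1)})$.
\end{theorem}

\begin{proof}
Fix a lattice $\Lambda\subset\R^n$ whose Delaunay subdivision $\mc T$ is a triangulation,
for instance $A_n^*$, see \cite{CS}. For a function $\omega:\Lambda\to\{0,1\}$ vanishing
outside $2\Lambda$, put
\[\ell^\omega_\lambda(x):=2\lambda^Tx-\|\lambda\|_2^2+\varepsilon\omega(\lambda),
\qquad\lambda\in\Lambda,\]
and let $V^\omega_\lambda$ be the set on which $\ell^\omega_\lambda$ is the largest of
these functions. We fix $\varepsilon>0$ so small that for every $\omega$, this tiling is
dual to $\mc T$ and close to the Voronoi tiling. This is possible because $\mc T$ has only
finitely many pairs of adjacent simplices up to translation.

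Let $U^\omega_\lambda$ be the set of centers of balls of radius $\rho$ in
$V^\omega_\lambda$. For a small constant $\rho>0$, the following sets have nonempty
interior for all $\omega$ and $\omega'$:
\begin{itemize}
\item[i)] $\conv(U^\omega_\lambda\cup U^\omega_\mu)\cap U^\omega_\nu$ for every triangle
$\lambda\mu\nu$ of $\mc T$;
\item[ii)] $U^\omega_\lambda\cap U^{\omega'}_\lambda$ for every $\lambda\in\Lambda$;
\item[iii)] $U^\omega_\lambda\cap U^{\omega'}_\mu$ for every edge $\lambda\mu$ of $\mc T$
with $\omega(\lambda)=1$ and $\omega'(\lambda)=0$.
\end{itemize}
Only finitely many configurations occur up to translation, so it suffices to check this
for $\rho=0$. In i), the three cells surround a common face of codimension two, and each
has an angle less than $\pi$ there. The convex hull of two of them therefore contains a
neighborhood of a point of the third. In ii), both cells contain a neighborhood of
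$\lambda$. In iii), we have $\mu\notin2\Lambda$, because the midpoint of an edge is not a
lattice point. Passing from $\omega'$ to $\omega$ thus moves the wall between the two cells
towards $\mu$.

\medskip

Let $T:=c_1/\delta_A$, and let $X$ be the set of all $x\in\R^n$ for which $(x/T,1)$ is a
positive multiple of a row. For a small constant $c_1$, every point of norm at most $2T$
is within distance $\rho/4$ of $X$. Let $\mc T_0$ consist of the $n$-simplices of $\mc T$
that meet $\{\|x\|_2<T\}$ and their faces, and let $\Lambda_0$ be its vertex set. For large
$T$ and $\lambda\in\Lambda_0$, the polytope
$P^\omega_\lambda:=\conv(X\cap V^\omega_\lambda)$ contains the $\rho/2$-neighborhood of
$U^\omega_\lambda$, and so it has a point of $X$ in its interior.

Let $\omega$ vanish outside $2\Lambda\cap\Lambda_0$. The function
$f:=\max_{\lambda\in\Lambda_0}\ell^\omega_\lambda$ has the form $f(x)=\sigma_K(x/T,1)$ with
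a polytope $K$. Write the support vector of $K$ as a finite sum of vectors
$b^s\in\mc C_A$ that span extremal rays modulo $A\R^d$, and put
$f_s(x):=\sigma_{Q_{A,b^s}}(x/T,1)$. Then $f=\sum_sf_s$ on $X$.

A point of $X$ in the interior of $P^\omega_\lambda$ is a convex combination of all points
of $X\cap V^\omega_\lambda$ with positive weights. The corresponding Jensen inequality is
an equality for $f$, and hence for every $f_s$. Therefore $f_s$ agrees on
$P^\omega_\lambda$ with an affine minorant $\ell_{s,\lambda}$, and
$\sum_s\ell_{s,\lambda}=\ell^\omega_\lambda$.

If $\lambda\mu\nu$ is a triangle of $\mc T_0$ and $\ell_{s,\lambda}=\ell_{s,\mu}$, then $f_s$
equals this function on $\conv(U^\omega_\lambda\cup U^\omega_\mu)$, and i) gives
$\ell_{s,\nu}=\ell_{s,\lambda}$. The $n$-simplices of $\mc T_0$ are connected through common
facets and $n\ge2$, so equality along one edge spreads to all edges of $\mc T_0$. This
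cannot happen for every $s$, because the functions $\ell^\omega_\lambda$ are distinct. We
assign to $\omega$ the ray of a vector $b^s$ with
\begin{equation}\label{creases}
\ell_{s,\lambda}\ne\ell_{s,\mu}\quad\text{for all edges $\lambda\mu$ of }\mc T_0.
\end{equation}

Suppose that the same ray is assigned to $\omega$ and $\omega'$, where $\omega(\lambda)=1$
and $\omega'(\lambda)=0$. Let $\lambda\mu$ be an edge of $\mc T_0$. The ray determines $f_s$
up to a positive factor and an affine summand, so $f_s$ is also affine on
$U^{\omega'}_\mu$. By ii), it equals $\ell_{s,\mu}$ there, and by iii), it equals
$\ell_{s,\lambda}$. This contradicts \eqref{creases}. Thus
$R(A)\ge2^{\#(2\Lambda\cap\Lambda_0)}\ge\exp(cT^n)$.
\end{proof}

For a converse in $\R^3$, we use the theorem of Ajtai, Chv\'atal, Newborn and Szemer\'edi
\cite{ACNS} that a drawing of a graph with $N$ vertices in the plane has at most
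$10^{13N}$ crossing-free subgraphs.

\begin{proposition}\label{rays3}
If $d=3$, then $R(A)\le10^{13N}$.
\end{proposition}

\begin{proof}
Join two non-antipodal rows by the shorter great circle arc whenever it contains no third
row. By Lemma \ref{equality}, the smallest face of $\mc C_A$ containing a vector $b$ is
determined by the normal fan of $Q_{A,b}$. This fan is determined by the union of the
normal cones of the edges of $Q_{A,b}$. These cones are two-dimensional and generated by
rows, so their traces on $S^2$ form a crossing-free subgraph of our drawing. Stereographic
projection and \cite{ACNS} give the bound.
\end{proof}

\section{Optimal Galerkin sequences}\label{galsec}

Let $\alpha_A$ be the least number such that
\[\inf_{b\in\mc C_A}\dist_H(K,Q_{A,b})\le\alpha_A\max_{x\in K}\|x\|_2
\qquad\forall\,K\in\mc K_c(\R^d),\]
where $\dist_H$ is the Hausdorff distance. Following \cite{R21}, we call $(A_k)_k$ a
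\emph{Galerkin sequence} if $\alpha_{A_k}\to0$, and \emph{nested} if every row of $A_k$ is a
row of $A_{k+1}$. The estimate
$\alpha_A\le\delta_A(2-\delta_A)/(1-\delta_A)$ for $\delta_A<1$ from \cite{R21} gives
$\alpha_A\le3\delta_A$ for $\delta_A\le1/2$. We also need the reverse inequality.

\begin{lemma}\label{alpha}
We have $\alpha_A\ge\delta_A/5$.
\end{lemma}

\begin{proof}
Let $u$ attain the maximum in the definition of $\delta_A$, let $\vartheta_i$ be the angle
between $u$ and $a_i$, and put $\varepsilon:=\delta_A/5$. The smallest of these angles is
less than $\pi/2$, and its sine is at least $\delta_A/\sqrt2\ge3\varepsilon$. Distinguishing
the cases $\vartheta_i\le\pi/2$ and $\vartheta_i>\pi/2$, we obtain
$2\varepsilon\cos\vartheta_i\le\sin\vartheta_i-\varepsilon$ for all $i$.

Let $K$ be the unit ball of $u^\perp$. If $\dist_H(K,Q_{A,b})\le\varepsilon$, then
$b_i\ge\sin\vartheta_i-\varepsilon$ for all $i$. But then $Q_{A,b}$ contains the point
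$2\varepsilon u$, whose distance from $K$ is $2\varepsilon$, a contradiction.
\end{proof}

Stratified random sampling attains the bound in Corollary \ref{lower}b.

\begin{proposition}\label{upper}
There is a nested Galerkin sequence of matrices $A_k\in\R^{N_k\times d}$ in general
position with $N_k\le C\delta_{A_k}^{-(d-1)}$ and $F(A_k)\le CN_k^{d-1}$.
\end{proposition}

\begin{proof}
For every level $j\ge0$, divide each facet of $[-1,1]^d$ into $2^{jn}$ congruent cubes, and
choose a uniformly distributed point in each cube, all independently. Let the rows of $A_k$
be the normalized points of the levels $j\le k$. Then $N_k$ has order $2^{kn}$, we have
$\delta_{A_k}\le C2^{-k}$, and almost surely all $A_k$ are in general position. We discard
the first few $k$.

Let $\mu$ be the uniform probability measure on $S^{d-1}$. The sum of the distributions of
the rows of $A_k$ lies between $cN_k\mu$ and $CN_k\mu$. Condition on $d$ of the rows being
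$u_1,\ldots,u_d$, and let $D:=|\det(u_1,\ldots,u_d)|$. Their cone contains a simplex of
volume $D/d!$ inside the unit ball, so its trace on the sphere has measure at least $cD$.
The number $X$ of other rows in the cone is a sum of independent indicators with
$\E X\ge cN_kD-d$. Hence
\[\mathbb P(X\le1)\le e\,\E e^{-X}\le e\exp\big(-(1-e^{-1})\E X\big)\le Ce^{-cN_kD}.\]
Each set of $d$ rows generates at most one elementary inequality, so Proposition
\ref{facets} yields
\[\E F(A_k)\le CN_k^d\int e^{-cN_kD}\,d\mu(u_1)\cdots d\mu(u_d).\]
We have $D=D_2\cdots D_d$, where $D_j$ is the distance of $u_j$ from the span of
$u_1,\ldots,u_{j-1}$. The variable $D_d$ has a bounded density, so the integral over $u_d$
is at most $C/(N_kD_2\cdots D_{d-1})$. For $j\le d-1$, the span in question has codimension
at least two, so $1/D_j$ has a finite integral over $u_j$ that does not depend on the earlier
vectors. Thus $\E F(A_k)\le C_2N_k^{d-1}$ with a constant $C_2$.

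Each of the events $F(A_k)\le2C_2N_k^{d-1}$ has probability at least $1/2$. With probability
at least $1/2$, infinitely many of them occur, and we pass to the corresponding subsequence.
\end{proof}

In terms of the approximation error, our results read as follows.

\begin{theorem}\label{final}
Let $d\ge3$. Every Galerkin sequence $(A_k)_k$ in $\R^d$ satisfies
\[F(A_k)\ge c\,\alpha_{A_k}^{-2(d-1)},\qquad
R(A_k)\ge\exp\big(c\,\alpha_{A_k}^{-(d-1)}\big)\]
for all large $k$. If its matrices are in general position, then
\[F(A_k)\ge c\,\alpha_{A_k}^{-(d-1)^2}\]
for all large $k$. Conversely, there is a nested Galerkin sequence in general position with
$F(A_k)\le C\alpha_{A_k}^{-(d-1)^2}$, which for $d=3$ also satisfies
$R(A_k)\le\exp(C\alpha_{A_k}^{-2})$.
\end{theorem}

\begin{proof}
The lower bounds follow from Lemma \ref{alpha}, Corollary \ref{lower} and Theorem
\ref{rays}. The upper bounds follow from Propositions \ref{upper} and \ref{rays3} and the
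estimate $\alpha_A\le3\delta_A$.
\end{proof}

\section{Conclusion}

In $\R^3$, no choice of normals and no elimination procedure can reduce the exact
description of $\mc C_A$ below order $\delta_A^{-4}$. For $d\ge4$ and normals in general
position, the cost is much higher than that of introducing contact points $x_i$ as
additional unknowns. The conditions $a_i^Tx_i=b_i$ and $Ax_i\le b$, which underlie the
vertex representation in \cite{R26}, contain only $N(N-1)$ nontrivial inequalities. When
$N$ has order $\delta_A^{-(d-1)}$, eliminating the $x_i$ necessarily produces at least
$cN^{d-1}$ inequalities. Two groups of questions are left open.

\medskip

\emph{Cluster 1: Degenerate designs.}\\
Does Corollary \ref{lower}b hold for all matrices when $d\ge4$? By Theorem \ref{main}, a
counterexample must have many degenerate facets, and by Remark \ref{grid}, the cube grid is
not one. Does every sufficiently dense set of rows admit even a single elementary inequality
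with $d$ generators?

\medskip

\emph{Cluster 2: Extremal rays in higher dimensions.}\\
Each ray is determined by at most $N$ facets, so $\log R(A)=O(N\log N)$. Can the logarithmic
factor be avoided for $d\ge4$ by a Galerkin sequence with $N=O(\delta_A^{-(d-1)})$?

\end{document}
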